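\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The sharp Morse--Sard theorem and optimality conditions at almost every level in quasiconvex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth a quasiconvex function of $n\ge2$ variables must be for its critical values to have measure zero. Equivalently, we find when the Karush--Kuhn--Tucker conditions of quasiconvex programming guarantee a global minimum at almost every level of the objective. On the H\"older scale the threshold is $(n+1)/2$ for $n\le7$. For $n\ge8$ it is $n-1-(n-2)/(2k-1)$, where $k$ is the largest odd integer not exceeding $(n-2)/2$. The conclusion holds at the threshold, and below it the critical values can fill an interval. For every order of smoothness we also obtain the best bound for the Hausdorff dimension of the critical values. Finally, we prove that quasiconvexity implies second-order pseudoconvexity at almost every level if and only if $n\le3$.
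\end{abstract}

\section{Introduction}
\label{s1}

A critical point of a convex function is a global minimizer. Quasiconvex functions lose this property, as $x^3$ shows, and much of the theory of sufficient optimality conditions is designed to get around the loss. Consider the problem

\bigskip
Minimize $\quad f(x)\quad$ subject to $\quad x\in X,\quad g_j(x)\le0,\; j=1,\dots,m$,\hfill{\rm (P)}
\bigskip

\noindent
where $X\subset\R^n$ is open and convex, and $f$, $g_j$ are differentiable and quasiconvex. Arrow and Enthoven \cite{AE} showed that the Karush--Kuhn--Tucker (KKT) conditions are sufficient under additional hypotheses, the best known being $\nabla f\ne0$ at the candidate point. Another approach is to assume that $f$ is pseudoconvex \cite{Man} or second-order pseudoconvex \cite{GI1,GI2}. Under the last assumption, Ivanov \cite{Iv} obtained sufficient conditions for vector problems and characterizations of the solution set of (P).

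We ask how much of these assumptions already follows from quasiconvexity. They can fail at some levels of $f$. Can they fail on a set of levels of positive measure?

For the condition $\nabla f\ne0$ this is the question of the Morse--Sard theorem. The critical values of any $C^n$ function on $\R^n$ form a null set \cite{Mor,Sar}, and $C^{n-1,1}$ is enough \cite{Bat}. Examples going back to Whitney \cite{Whi} show that no lower H\"older order suffices. For smoothness of order $r$, the critical values have dimension at most $n/r$ \cite{Yom}, and their $n/r$-dimensional measure is zero \cite{Mre}. Later versions, for instance \cite{AFG,BKK}, weaken the sense in which $n$ derivatives exist, but they keep the number $n$.

Convex functions, in contrast, have at most one critical value. Quasiconvex functions share some of their regularity: they are differentiable almost everywhere \cite{Cro}, and they admit descent curves that pass through the nonminimizing critical points \cite{DDL,LMV}. On the other hand, their sublevel sets need not move with bounded variation \cite{BDLM}. We know of no earlier result that improves the Morse--Sard theorem for this class, and of no quasiconvex counterexample.

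In Section \ref{s3}, we bound the Hausdorff dimension of the critical values of a quasiconvex function. There are two contributions. One comes from the points where all available derivatives vanish. The other comes from the points where the function behaves like an odd power of a linear form.

In Section \ref{s4}, we show by two constructions that the bound is sharp. It follows that the Morse--Sard theorem holds for quasiconvex functions with smoothness of order $r$ exactly when $r\ge r_n$, where
\begin{equation}\label{rn}
r_n=\frac{n+1}2\quad(2\le n\le7),\qquad r_n=n-1-\frac{n-2}{2k_n-1}\quad(n\ge8),
\end{equation}
and $k_n$ is the largest odd integer with $2k_n\le n-2$. The first values are
\[
\begin{array}{c|ccccccccccc}
n&2&3&4&5&6&7&8&9&10&11&12\\ \hline
r_n&3/2&2&5/2&3&7/2&4&29/5&33/5&37/5&41/5&89/9
\end{array}
\]
Thus $C^4$ is sufficient in $\R^7$, while $C^5$ is not sufficient in $\R^8$.

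In Section \ref{s5}, we return to (P). The number $r_n$ is also the threshold for sufficiency of the KKT conditions at almost every level. We then prove a descent estimate of the sharp order $(n+1)/2$, which needs no differentiability. It implies that the second-order pseudoconvexity assumed in \cite{GI2,Iv} is automatic at almost every level precisely in dimensions $n\le3$.

\section{Preliminaries}
\label{s2}

Throughout, $n\ge2$, $d=n-1$, and $X\subset\R^n$ is open and convex. We write $\HH^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. The letters $c$, $C$ stand for positive constants which may change from line to line. The set of critical values of $f$ is
\[
\CV(f):=\{f(p)\mid p\in X,\;\nabla f(p)=0\}.
\]

Write a number $r>0$ as $r=l+\alpha$, with an integer $l\ge0$ and $0<\alpha\le1$. We denote by $C^{(r)}$ the class $C^{l,\alpha}_{\rm loc}$ of $C^l$ functions whose derivatives of order $l$ are locally $\alpha$-H\"older. For an integer $r$ this is $C^{r-1,1}_{\rm loc}$, which contains $C^r$.

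A function $f:X\to\R$ is quasiconvex if all the sets $\{f\le t\}$ are convex. The sets $\{f<t\}$ are then convex too. Quasiconvexity is preserved by affine substitutions and pointwise limits. We use the following standard facts; see \cite{ADSZ,Man}.

\begin{lemma}\label{basic}
Let $f:X\to\R$ be differentiable and quasiconvex.

{\rm (a)} If $f(q)\le f(p)$, then $\scalpr{\nabla f(p)}{q-p}\le0$. The inequality is strict if $f(q)<f(p)$ and $\nabla f(p)\ne0$.

{\rm (b)} If $f\in C^2$ and $\scalpr{\nabla f(p)}{v}=0$, then $D^2f(p)[v,v]\ge0$.
\end{lemma}

The next lemma is the decomposition of Morse \cite{Mor}; for H\"older classes see \cite{Nor,Mre}. We need it for several functions of different smoothness at once, so we include the usual induction.

\begin{lemma}\label{morse}
Let $U\subset\R^m$ be open. Suppose that finitely many functions $u_i\in C^{(s_i)}(U)$ vanish on a set $A\subset U$, where the numbers $s_i>0$ differ by integers. Then $A$ is a countable union of sets $A'$ with the following property. There is a constant $C=C(A')$ such that any $p,q\in A'$ are joined by a curve in $U$ of length at most $C|p-q|$, along which $|u_i|\le C|p-q|^{s_i}$ for all $i$.
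\end{lemma}

\begin{proof}
Put $s=\max s_i$. We use induction on $m$ and, for fixed $m$, on $\lceil s\rceil$. The case $m=0$ is trivial. If $s\le1$, cover $A$ by countably many closed balls in $U$ and use segments.

Let $s>1$, and let $A_0$ be the set of points of $A$ where $\nabla u_i=0$ for all $i$ with $s_i=s$. Replace these functions by their first partial derivatives and apply the induction hypothesis to $A_0$. Integration along the resulting curves gives the bounds for the replaced functions.

Near a point of $A\setminus A_0$, the set $A$ lies in the graph of a Lipschitz function of $m-1$ variables of class $C^{(s)}$, by the implicit function theorem. The restriction of $u_i$ to this graph is of class $C^{(s_i)}$. Apply the induction hypothesis in dimension $m-1$ and lift the curves to the graph. Countably many such graphs cover $A\setminus A_0$.
\end{proof}

The endpoint cases will follow from a density argument of the kind used in \cite{Bat,Mre}. We give a version for anisotropic coverings.

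\begin{lemma}\label{cover}
Let $W\subset\R^m$ be compact, $\tau:W\to\R$, $\gamma>1$, $\kappa>0$, and let $Q\subset\R^m$ be a compact convex set with interior points. Suppose that for every small $h>0$ the set $W$ is covered by finitely many sets $Q_i=\Phi_i(Q)$ that meet $W$, where $\Phi_i$ is affine and $|\det\Phi_i|=h^\kappa$. Assume that, with $C$ independent of $h$,

{\rm (i)} no point lies in more than $C$ of the $Q_i$, and $\max_i\diam Q_i\to0$ as $h\to0$;

{\rm (ii)} $|\tau(w)-\tau(w')|\le C\bigl(h\,|\Phi_i^{-1}w-\Phi_i^{-1}w'|\bigr)^\gamma$ for $w,w'\in W\cap Q_i$.

\noindent
Then $\HH^{\kappa/\gamma}(\tau(W))=0$.

In particular, let $A\subset\R^m$ be any set and $\eta>0$. If $|\tau(x)-\tau(x')|\le C|x-x'|^\gamma$ whenever $x,x'\in A$ and $|x-x'|<\eta$, then $\HH^{m/\gamma}(\tau(A))=0$.
\end{lemma}

\begin{proof}
By (i), there are at most $Ch^{-\kappa}$ indices $i$. Fix $\eps\in(0,1)$. Call $i$ good if every point of $Q$ is within $\eps$ of $W_i:=\Phi_i^{-1}(W\cap Q_i)$. In this case any two points of $W_i$ are connected by a chain in $W_i$ with at most $C/\eps$ steps, each of length at most $3\eps$. Hence $\diam\tau(W\cap Q_i)\le C\eps^{\gamma-1}h^\gamma$.

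For any other $i$ this diameter is at most $Ch^\gamma$, and $Q_i\setminus W$ has volume at least $c\eps^mh^\kappa$. The sets $Q_i\setminus W$ lie in $\{0<\dist(\cdot,W)\le\max_j\diam Q_j\}$, whose volume tends to zero. So the number of these indices is $o(h^{-\kappa})$. Therefore
\[
\limsup_{h\to0}\sum_i\bigl(\diam\tau(W\cap Q_i)\bigr)^{\kappa/\gamma}\le C\eps^{(\gamma-1)\kappa/\gamma},
\]
and $\eps$ is arbitrary. For the last claim, take $A$ bounded, extend $\tau$ by continuity to its closure, and use the cubes of a grid of mesh $h$.
\end{proof}

\section{An upper bound for the set of critical values}
\label{s3}

In this section, $r>1$ and $f\in C^{(r)}(X)$ is quasiconvex. For odd $k\ge3$ put
\begin{equation}\label{gamma}
\gamma_k(r):=\max\Bigl\{2k,\;r+\frac{r-1}{2k-2}\Bigr\}.
\end{equation}
The second term is the larger one exactly when $r>2k-1$. Our bound for the dimension of $\CV(f)$ will be
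\begin{equation}\label{D}
D(n,r):=\max\Bigl\{\frac{n+1}{2r},\;\max_{k=3,5,7,\dots}\frac{n-1}{\gamma_k(r)}\Bigr\}.
\end{equation}

\begin{definition}
A critical point $p$ is \emph{flat} if $D^jf(p)=0$ for all integers $1\le j<r$. Otherwise its \emph{order} is the least $k\ge2$ with $D^kf(p)\ne0$, so that $k<r$. We denote by $E_k$ the set of critical points $p$ of order $k$ with $f(p)>\inf_Xf$.
\end{definition}

We treat the flat points first. We move each of them a unit distance along a normal of its sublevel set, a device familiar from the approximation of convex bodies \cite{Dud,BI}.

\begin{lemma}\label{flat}
The values of $f$ at flat points form a set of $\HH^{(n+1)/(2r)}$-measure zero.
\end{lemma}

\begin{proof}
It is enough to consider the set $T$ of values at the flat points of a compact subset of $X$. For each $t\in T$ choose one such point $p_t$ with $f(p_t)=t$. Choose a unit vector $\nu_t$ with $\scalpr{\nu_t}{q-p_t}\le0$ for all $q$ in the convex set $\{f<t\}$.

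Let $s<t$ belong to $T$. By Taylor's formula, the ball of radius $c(t-s)^{1/r}$ about $p_s$ lies in $\{f<t\}$. Hence $\scalpr{\nu_t}{p_t-p_s}\ge c(t-s)^{1/r}$. For $w_t:=p_t+\nu_t$ this gives
\[
\scalpr{\nu_t}{w_t-w_s}\ge c(t-s)^{1/r}+\tfrac12|\nu_t-\nu_s|^2 .
\]
Consequently, any two elements $(w,\nu,t)$, $(w',\nu',t')$ of the closure of $\{(w_t,\nu_t,t)\mid t\in T\}$ satisfy
\begin{equation}\label{sep}
c|t-t'|^{1/r}+\tfrac12|\nu-\nu'|^2\le\max\bigl\{|\scalpr{\nu}{w-w'}|,\;|\scalpr{\nu'}{w-w'}|\bigr\}.
\end{equation}
So this closure is the graph of a map $w\mapsto(\nu(w),\tau(w))$ on a compact set $W$, and $T\subset\tau(W)$.

For $w\in W$ and $0<h\le1$ consider the cylinder
\[
Q(w,h):=\{w+v+z\nu(w)\mid v\perp\nu(w),\;|v|\le\sqrt h,\;|z|\le h\}.
\]
Its volume is a constant multiple of $h^{(n+1)/2}$. Suppose that $Q(w,h)$ meets $Q(w',h)$, and put $\delta=|\nu(w)-\nu(w')|$. Inserting a common point, we see that the right side of (\ref{sep}) is at most $2h+2\delta\sqrt h$. It follows that
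\begin{equation}\label{engulf}
|\nu(w)-\nu(w')|\le5\sqrt h,\qquad\text{and hence}\qquad Q(w',h)\subset Q(w,\Lambda h),
\end{equation}
with an absolute constant $\Lambda>1$.

For small $h$ take a maximal disjoint family of cylinders $Q(w_i,h/\Lambda)$. By (\ref{engulf}), the cylinders $Q_i:=Q(w_i,h)$ cover $W$. If $Q_j$ meets $Q_i$, then $Q(w_j,h/\Lambda)\subset Q(w_i,\Lambda h)$. By comparison of volumes, there are at most $\Lambda^{n+1}$ such $j$.

Let $\Phi_i$ be the natural affine map of the unit cylinder onto $Q_i$. Take $w,w'\in W\cap Q_i$ and put $\theta=|\Phi_i^{-1}w-\Phi_i^{-1}w'|$. Then
\[
|\scalpr{\nu(w_i)}{w-w'}|\le h\theta,\qquad|w-w'|\le\sqrt h\,\theta .
\]
By (\ref{engulf}), both $\nu(w)$ and $\nu(w')$ are within $5\sqrt h$ of $\nu(w_i)$. Thus (\ref{sep}) yields $|\tau(w)-\tau(w')|\le C(h\theta)^r$. Lemma \ref{cover} applies with $\kappa=(n+1)/2$ and $\gamma=r$.
\end{proof}

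The description of quasiconvex polynomials of odd degree in the next proof is known; see Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{AOPT}.

\begin{lemma}\label{odd}
Let $p\in E_k$. Then $k$ is odd, and the Taylor form of degree $k$ of $f$ at $p$ is $c\scalpr{\nu}{v}^k$, where $c>0$ and $|\nu|=1$. Moreover, $f(q)<f(p)$ implies $\scalpr{\nu}{q-p}<0$.
\end{lemma}

\begin{proof}
The form $P(v)=\lim_{s\to+0}s^{-k}[f(p+sv)-f(p)]$ is quasiconvex. It is nonpositive on the nonempty open set $\{q-p\mid f(q)<f(p)\}$, so $P(v)<0$ for some $v$. If $k$ were even, then $P(\pm v)<P(0)$, which is impossible. Thus $k$ is odd.

For every $t$, the set $\{P\le t\}$ and its complement $-\{P<-t\}$ are convex and nonempty. Hence $\{P\le t\}$ is a half-space. These half-spaces are nested, so they have a common outer unit normal $\nu$. This gives the form of $P$. The last claim holds because $\{f<f(p)\}$ is open.
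\end{proof}

We now fix coordinates near a point $p_0\in E_k$. Write points as $(x,y)\in\R^d\times\R$, with the vector $\nu$ of Lemma \ref{odd} equal to $e:=(0,1)$. Multiplying $f$ by a positive constant, we may assume that $\partial_y^kf(p_0)=k!$. Let $\eps\in(0,1/2]$. There is a neighborhood $U$ of $p_0$, the product of a ball and an interval with closure in $X$, on which $\partial_y^kf>0$ and
\begin{equation}\label{nondeg}
\bigl|(\partial_y^kf/k!)^{-1/k}-1\bigr|\le\eps .
\end{equation}
By the implicit function theorem, we can choose $U$ so that the zeros of $\partial_y^{k-1}f$ in $U$ form the graph of a function $\varphi\in C^{(r-k+1)}$ over the ball, with bounded H\"older norm. Let $E$ be the part of $E_k$ in a sufficiently small neighborhood of $p_0$ with closure in $U$. For each $\eps$, countably many sets $E$ of this kind cover $E_k$.

Every $p\in E$ has the form $(x_p,\varphi(x_p))$. Put $\xi_p=\nabla\varphi(x_p)$. By Lemma \ref{odd}, the gradient of $\partial_y^{k-1}f$ at $p$ is parallel to the vector $\nu$ belonging to $p$. So $\nu$ is normal to the graph of $\varphi$, and $f\ge f(p)$ on the tangent plane at $p$. For $p,q\in E$ let
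\[
A(q,p):=\varphi(x_q)+\scalpr{\xi_q}{x_p-x_q}-\varphi(x_p).
\]
The point $p+A(q,p)e$ lies on the tangent plane at $q$, and it lies in $U$ because $E$ is small. By Taylor's formula, the value of $f$ there is $f(p)+\theta A(q,p)^k$, where $\theta$ is a value of $\partial_y^kf/k!$ in $U$. This value is at least $f(q)$. Using (\ref{nondeg}) and the real $k$-th root, we obtain
\begin{equation}\label{A}
A(q,p)\ge\bigl(f(q)-f(p)\bigr)^{1/k}-\eps\,|f(q)-f(p)|^{1/k},\qquad p,q\in E .
\end{equation}

\begin{lemma}\label{twok}
We have $\dim f(E_k)\le d/(2k)$. If $r\ge k+1$, then $\HH^{d/(2k)}(f(E_k))=0$.
\end{lemma}

\begin{proof}
If $r\ge k+1$, then $\nabla\varphi$ is Lipschitz, so $|A(q,p)|\le C|x_p-x_q|^2$. By (\ref{A}), $|f(p)-f(q)|\le C|x_p-x_q|^{2k}$, and Lemma \ref{cover} applies.

In general, take an integer $L\ge2$ and $\eps=1/(20L^2)$. We use the parametrization $u_p=x_p-\xi_p$ of Minty \cite{Min}. Call a subset of $E$ a cell of size $h$ if on it $u_p$ stays in a cube of diameter $\sqrt{\eps h}$ and $f(p)$ stays in an interval of length $h^k$. For $p,q$ in such a cell, (\ref{A}) gives
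\[
-\scalpr{\xi_p-\xi_q}{x_p-x_q}=A(q,p)+A(p,q)\ge-2\eps h,
\]
and therefore
\[
|x_p-x_q|^2+|\xi_p-\xi_q|^2\le|u_p-u_q|^2+4\eps h\le5\eps h .
\]
Take three points of the cell with $f(p_1)\le f(p_2)\le f(p_3)$, and write $f(p_2)-f(p_1)=a^k$, $f(p_3)-f(p_2)=b^k$. With $x_i=x_{p_i}$ and $\xi_i=\xi_{p_i}$,
\begin{multline*}
A(p_2,p_1)+A(p_3,p_2)+A(p_1,p_3)\\
=\scalpr{\xi_2-\xi_1}{x_1-x_2}+\scalpr{\xi_3-\xi_1}{x_2-x_3}\le10\eps h .
\end{multline*}
By (\ref{A}), the same sum is at least $a+b-(a^k+b^k)^{1/k}-3\eps h$. Since $(a^k+b^k)^{1/k}\le\max(a,b)+\min(a,b)/k$ and $k\ge3$, we get
\[
\min(a,b)\le20\eps h=h/L^2 .
\]
Thus every value of $f$ on the cell is within $(h/L^2)^k$ of the infimum or of the supremum of these values. Dividing the cube into $L^d$ equal cubes, we split the cell into at most $2L^d$ cells of size $h/L^2$.

The set $E$ is a finite union of cells of size $1$. Hence, for every $j$, the set $f(E)$ is covered by $C(2L^d)^j$ intervals of length $L^{-2kj}$. It follows that $\dim f(E_k)\le(d\log L+\log2)/(2k\log L)$. Let $L\to\infty$.
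\end{proof}

When $r>2k-1$, this estimate can be improved. For $\omega\in\R^d$ let
\[
T_x\omega:=(\omega,\scalpr{\nabla\varphi(x)}{\omega})
\]
be the corresponding tangent vector to the graph of $\varphi$.

\begin{lemma}\label{jet}
Let $r>2k-1$, $p\in E$ and $T=T_{x_p}\omega$. Then $\partial_T^i\partial_y^jf(p)=0$ whenever $0<i+2j<2k$.
\end{lemma}

\begin{proof}
Let $c_{ij}$, $i+j\le2k-1$, be the Taylor coefficients of $G(s,z)=f(p+sT+ze)-f(p)$. By Lemma \ref{odd}, the only nonzero one with $i+j\le k$ is $c_{0k}>0$. Suppose that $c_{ij}\ne0$ for some $i+2j<2k$, and put
\[
\sigma=\min\{i/(k-j)\mid j<k,\;c_{ij}\ne0\}.
\]
Then $1<\sigma\le2-1/k$. Since $\sigma k\le2k-1$, the Taylor remainder does not contribute to the limit
\[
P(s,z)=\lim_{\lambda\to+0}\lambda^{-\sigma k}G(\lambda s,\lambda^\sigma z)=\sum_{i+\sigma j=\sigma k}c_{ij}s^iz^j .
\]
The polynomial $P$ is quasiconvex on $\R^2$, and it depends on $s$ by the choice of $\sigma$.

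For fixed $s$, the quasiconvex polynomial $P(s,\cdot)$ has odd degree and a positive leading coefficient, so it is an increasing bijection of $\R$. Hence each level set $\{P=t\}$ is the graph of a concave function $g_t:\R\to\R$. Such a function is locally Lipschitz. Therefore $P_s=0$ at every point where $P_z=0$.

Since $\sigma$ is not an integer, $\sigma k$ and $\sigma(k-1)$ are not both integers. If $P$ contained the monomial $s^{\sigma k}$, it would have no term linear in $z$. This would give $P_z(1,0)=0\ne P_s(1,0)$. Consequently $P(s,0)\equiv0$, that is, $g_0\equiv0$. For $t>0$ the function $g_t$ is then positive and concave on $\R$, hence constant. So $P$ does not depend on $s$ for $z>0$, which is a contradiction.
\end{proof}

The following is the main estimate. Just below the graph of $\varphi$, the function is strictly concave in $y$. Quasiconvexity turns this into a Riccati inequality for the tangential derivative. A similar effect is known for additively decomposed quasiconvex functions \cite{DK}.

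\begin{lemma}\label{riccati}
If $r>2k-1$, then $\HH^{d/\gamma_k(r)}(f(E_k))=0$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{morse} to the set $E$ and the following functions on $U$. First, we take all partial derivatives of $f$ of orders $l=1,\dots,k-1$, which are of class $C^{(r-l)}$. Second, we take the functions
\[
(x,y)\mapsto D^{i+j}f(x,y)[T_x\omega_1,\dots,T_x\omega_i,e,\dots,e],
\]
where $j\ge1$, $i+j\ge k$, $i+2j<2k$, and $\omega_1,\dots,\omega_i$ are coordinate vectors. They are of class $C^{(r-i-j)}$, because $\nabla\varphi\in C^{(r-k)}$. They vanish on $E$ by Lemma \ref{jet} and polarization.

Let $E'$ be one of the resulting pieces of $E$. Take distinct $p,q\in E'$ with $\rho:=|p-q|$ small. The constants below, and the bound required of $\rho$, depend on $E'$ but not on $p,q$. The two points are joined by a curve $\Gamma$ of length at most $C\rho$ with the following property. If $o=(x_o,y_o)\in\Gamma$, $|\omega|=1$ and $T=T_{x_o}\omega$, then
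\begin{equation}\label{along}
|\partial_T^i\partial_y^jf(o)|\le C\rho^{\,r-i-j}\qquad(j\ge1,\;i+2j<2k).
\end{equation}
Fix such $o$ and $T$, and put
\[
\theta=\frac{r-1}{k-1}>2,\qquad h=\rho^\theta,\qquad G(s,z)=h^{-k}f\bigl(o+s\sqrt h\,T+zh\,e\bigr).
\]

We first bound the derivatives $\partial_s^i\partial_z^jG=h^{i/2+j-k}\partial_T^i\partial_y^jf$ with $j\ge1$ and $i+j\le2k-1$. Those with $i+2j\ge2k$ are bounded wherever the argument of $f$ lies in $U$. They include all those with $i+j=2k-1$. Those with $i+2j<2k$ are bounded at the origin, by (\ref{along}) and the identity
\[
\theta\bigl(\tfrac i2+j-k\bigr)+r-i-j=(\theta-1)(j-1)+\bigl(\tfrac\theta2-1\bigr)i\ge0 .
\]
By Taylor's formula, for each fixed $Z\ge1$ and small $\rho$, all these derivatives are bounded on $[-1,1]\times[-Z,Z]$ by a constant $C(Z)$.

By (\ref{nondeg}), $\partial_z^kG\ge c$. Expand in $z$ about $z=0$, where the derivatives of lower order are bounded by $C(1)$, and recall that $k$ is odd. We see that there is a constant $Z$ such that
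\[
G_z(s,-Z)\ge1,\qquad G_{zz}(s,-Z)\le-1\qquad(|s|\le1),
\]
and such that $\partial_z^{k-1}G(0,\cdot)$ has a zero $z_0\in[-Z,Z]$. By the definition of $\varphi$, we have $o+z_0he=(x_o,\varphi(x_o))$.

Lemma \ref{basic}(b), applied to the vector $(G_z,-G_s)$, gives
\[
G_{ss}G_z^2-2G_{sz}G_sG_z+G_{zz}G_s^2\ge0 .
\]
Hence $v(s):=G_s(s,-Z)$ satisfies $v'G_z^2\ge v^2-C|v|$ on $[-1,1]$. Since $G_z$ is bounded, there are constants $c_1,C_1>0$ such that
\[
v'\ge c_1v^2\quad\text{wherever}\quad|v|\ge C_1 .
\]
If $v(0)\ge C_1$, then $v$ increases on $[0,1]$ and $(1/v)'\le-c_1$ there. As $1/v(1)>0$, we get $v(0)\le1/c_1$. The same argument applies to $-v(-s)$. Thus $|v(0)|\le C$. Since $G_{sz}$ is bounded, also $|G_s(0,z_0)|\le C$.

Let $a(x)=f(x,\varphi(x))$. Then $\scalpr{\nabla a(x_o)}{\omega}=h^{k-1/2}G_s(0,z_0)$. So $|\nabla a|\le Ch^{k-1/2}$ on the projection of $\Gamma$ to $\R^d$. Integrating along this projection, we obtain
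\[
|f(p)-f(q)|\le C\rho^{1+\theta(k-1/2)}=C\rho^{\gamma_k(r)}\le C|x_p-x_q|^{\gamma_k(r)} .
\]
Lemma \ref{cover} completes the proof.
\end{proof}

\begin{theorem}\label{th1}
Let $r>1$ and let $f\in C^{(r)}(X)$ be quasiconvex. Then
\[
\HH^{D(n,r)}(\CV(f))=0 .
\]
\end{theorem}

\begin{proof}
We may assume that $D(n,r)\le1$, and so $n+1\le2r$. Apart from $\inf f$, every critical value is attained at a flat point or on one of the sets $E_k$, with $k$ odd and $3\le k<r$. The flat points are covered by Lemma \ref{flat}. The set $E_k$ is covered by Lemma \ref{riccati} if $r>2k-1$, and by Lemma \ref{twok} if $k+1\le r\le2k-1$.

It remains to consider $k<r<k+1$. Then $d\le2r-2<2k$, so $dr<dk+d<(n+1)k$. By Lemma \ref{twok},
\[
\dim f(E_k)\le\frac d{2k}<\frac{n+1}{2r}\le D(n,r).\qedhere
\]
\end{proof}

\section{Necessary and sufficient smoothness conditions}
\label{s4}

In this section, we show that no term in (\ref{D}) can be lowered, and we deduce the threshold (\ref{rn}).

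Both examples are self-similar, in the manner of Whitney \cite{Whi}. The additional task is to keep the curvature of the level sets bounded. Let us say that $F:\R^d\times\R\to\R$ has \emph{curvature at most $K$} if every sublevel set of $F$ has the form $\{y\le g(x)\}$, where $g\in C^2(\R^d)$ and $\Vert D^2g\Vert\le K$. If $F$ is such a function, or a pointwise limit of such functions with the same $K$, then
\begin{equation}\label{bend}
f(x,y):=F(x,y+K|x|^2)
\end{equation}
is quasiconvex, because $g(x)-K|x|^2$ is concave. The substitution is a smooth diffeomorphism. It preserves the class $C^{(r)}$, the critical values and flatness.

For $M\ge2$ let $-1/2=t_1<\dots<t_M=1/2$ be equally spaced. For $0<\mu<1$ put
\[
S(M,\mu):=\Bigl\{\sum_{j\ge1}\mu^{j-1}t_{w_j}\;\Big|\;w_j\in\{1,\dots,M\}\Bigr\}.
\]
If $M\mu\ge1$, the images of the convex hull of this set under the maps $t\mapsto t_i+\mu t$ cover the hull, so $S(M,\mu)$ is an interval. Otherwise the images are disjoint, and $\dim S(M,\mu)=\log M/\log(1/\mu)$; see \cite{Hut}.

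In both examples, $N\ge2$ is an integer and $\lambda=1/(4N)$. Given maps $\Psi_1,\dots,\Psi_M$ and a word $w=w_1\dots w_j$ of length $|w|=j\ge0$, we write $\Psi_w=\Psi_{w_1}\circ\dots\circ\Psi_{w_j}$.

\begin{example}\label{ex1}
Let $1<r<r'$, $M=N^{n+1}$ and $\mu=\lambda^{2r'}$. We construct a quasiconvex $f\in C^{(r)}(\R^n)$, strictly increasing in $y$, which takes every value of $S(M,\mu)$ at a flat point.

Let $Q=[-1,1]^n$. Take the uniform grid of $M$ points $(x_i,y_i)$ in $[-1/2,1/2]^n$, with $N$ points in each horizontal direction and $N^2$ horizontal layers. Number the points layer by layer from the bottom, in the same order within each layer. Put
\[
\Psi_i(x,y)=(x_i+\lambda x,\;y_i+\lambda^2y).
\]
The boxes $\Psi_i(Q)$ are disjoint, lie in the interior of $Q$, and form $N^d$ columns. For consecutive boxes in a column, the numbers $t_i$ increase by $N^d/(M-1)>2\mu$. So each column admits a smooth function $\psi$ with $\psi'>0$ which equals $y$ for $|y|\ge9/10$, and equals $t_i+\mu\lambda^{-2}(y-y_i)$ near the vertical side of each of its boxes.

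Choose smooth cutoffs $0\le\chi\le1$ with disjoint compact supports in $(-1,1)^d$, one for each column and equal to $1$ near its base. Put
\[
H(x,y)=\sum_{\rm columns}\chi(x)(\psi(y)-y),\qquad F_j=y+\sum_{|w|<j}\mu^{|w|}H\circ\Psi_w^{-1}.
\]
The function $H$ has compact support in the interior of $Q$, and $\partial_yF_1>0$. Hence $F_1$ has curvature at most $K$ for some $K$. Moreover,
\[
F_{j+1}=F_1\ \text{ outside }\ \bigcup_i\Psi_i(Q),\qquad F_{j+1}\circ\Psi_i=t_i+\mu F_j\ \text{ near }Q .
\]
The map $\Psi_i$ carries the graph of $g$ to the graph of $y_i+\lambda^2g((x-x_i)/\lambda)$, which has the same bound on its second derivatives. By induction, every $F_j$ satisfies $\partial_yF_j>0$ and has curvature at most $K$.

The terms with $|w|=j$ have disjoint supports, and their derivatives of order $l$ are $O(\lambda^{2j(r'-l)})$. By interpolation, their sum has $C^{(r)}$ norm $O(\lambda^{2j(r'-r)})$. Therefore $F_j$ converges in $C^{(r)}$ to a function $F$.

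An infinite word $w$ determines a point $p_w$, common to all the boxes $\Psi_{w_1\dots w_j}(Q)$. On the $j$-th box, $F_j$ is affine with gradient $(\mu\lambda^{-2})^je$, and it differs from $\sum_{i\le j}\mu^{i-1}t_{w_i}$ by at most $\mu^j$. Since $\mu<\lambda^2$, the point $p_w$ is flat for $F$, and $F(p_w)=\sum_i\mu^{i-1}t_{w_i}$. The points $p_w$ form a totally disconnected compact set. Off this set, $F$ coincides locally with some $F_j$, so $F$ is strictly increasing in $y$. The function (\ref{bend}) has the required properties.
\end{example}

\begin{example}\label{ex2}
Let $r>1$, let $k\ge3$ be odd, and put $\gamma=\gamma_k(r)$, $M=N^d$, $\mu=\lambda^\gamma$. We construct a quasiconvex $f\in C^{(r)}(\R^n)$, strictly increasing in $y$, with $S(M,\mu)\subset\CV(f)$.

Put $\beta=\max\{r-1,\,2k-2\}$. Then
\[
\gamma=\beta+1+\frac{\beta}{2k-2}\ge\beta+2 .
\]
Let $Q=[-1,1]^d$ and $\Psi_i(x)=x_i+\lambda x$, where the $x_i$ form the uniform grid of $M$ points in $[-1/2,1/2]^d$. Let $\Omega\subset Q$ be the Cantor set generated by these maps. There is a function $0\le\rho\le1$ on $\R^d$, comparable to $\min\{\dist(\cdot,\Omega),1\}$ and smooth off $\Omega$, with $|D^l\rho|\le C_l\rho^{1-l}$. One can take $\rho=\Delta/(1+\Delta)$, where $\Delta$ is the regularized distance \cite[Chapter VI]{Ste}.

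Choose a smooth function $H$ with compact support in the interior of $Q$, equal to $t_i$ near $\Psi_i(Q)$ for each $i$. Put
\[
a=\sum_w\mu^{|w|}H\circ\Psi_w^{-1},
\]
the sum being over all finite words. As in Example \ref{ex1}, the series converges in $C^{(\beta+1)}$, and $a(\Omega)=S(M,\mu)$. The gradients of its terms have disjoint supports, and the support belonging to $w$ is at distance at least $c\lambda^{|w|}$ from $\Omega$. Hence
\begin{equation}\label{a}
|\nabla a|\le C\rho^{\gamma-1},\qquad|D^2a|\le C\rho^{\gamma-2}.
\end{equation}

Next put $B(x,y)=\rho(x)^{\beta+1}\arctan(y/\rho(x))$ for $x\notin\Omega$, and $B=0$ on $\Omega\times\R$. The derivatives of order $l$ of $\arctan(y/\rho)$ in the variables $(\rho,y)$ are $O((\rho^2+y^2)^{-l/2})$. So the chain rule gives the first of the estimates
\begin{equation}\label{B}
|D^lB|\le C_l\rho^{\beta+1-l},\qquad|D_x^lB|\le C_l\rho^{\beta-l}|y|\qquad(x\notin\Omega).
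\end{equation}
The second follows from the first and $B(x,0)=0$. By the first estimate, $B\in C^{(\beta+1)}$, and its derivatives of order less than $\beta+1$ vanish on $\Omega\times\R$. Define
\[
F(x,y)=a(x)+B(x,y)+y^k .
\]
This function belongs to $C^{(r)}\cap C^2$ and is strictly increasing in $y$. The points of $\Omega\times\{0\}$ are critical, and the values of $F$ there fill $S(M,\mu)$.

It remains to bound the curvature. Put $h=\rho^{\beta/(k-1)}\le\rho^2$ and $Y=\max\{|y|,h\}$. For $x\notin\Omega$,
\[
F_y=ky^{k-1}+\frac{\rho^{\beta+2}}{\rho^2+y^2}\ge\frac12Y^{k-1}.
\]
Here the first term suffices when $|y|\ge h$, and the second when $|y|\le h$. We also have $\rho^{\gamma-1}=h^{k-1/2}$, $\rho^\beta=h^{k-1}$ and $\rho^{-1}\le h^{-1/2}$. Thus (\ref{a}) and (\ref{B}) give
\begin{gather*}
|\nabla_xF|\le CY^{k-1/2},\qquad|D_x^2F|\le CY^{k-1},\\
|\nabla_xF_y|\le CY^{k-3/2},\qquad|F_{yy}|\le CY^{k-2}.
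\end{gather*}
All five bounds extend to $x\in\Omega$ by continuity. For $\eps>0$, each level set of $F+\eps y$ is the graph of a function $g\in C^2(\R^d)$, with
\begin{gather*}
\nabla g=-\frac{\nabla_xF}{F_y+\eps},\\
D^2g=-\frac{D_x^2F+\nabla_xF_y\otimes\nabla g+\nabla g\otimes\nabla_xF_y+F_{yy}\nabla g\otimes\nabla g}{F_y+\eps}.
\end{gather*}
Hence $|\nabla g|\le CY^{1/2}$, and every term of the last numerator is $O(Y^{k-1})$. So $F+\eps y$ has curvature at most $K$, with $K$ independent of $\eps$. Letting $\eps\to0$, we conclude that the function (\ref{bend}) is quasiconvex.
\end{example}

\begin{theorem}\label{th2}
Let $n\ge2$ and $r>1$. The supremum of $\dim\CV(f)$ over all quasiconvex $f\in C^{(r)}(\R^n)$ equals $\min\{1,D(n,r)\}$. Moreover, with $r_n$ defined by {\rm (\ref{rn})}:

{\rm (a)} if $r\ge r_n$, then $\CV(f)$ has Lebesgue measure zero for every quasiconvex $f\in C^{(r)}(X)$;

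{\rm (b)} if $r<r_n$, then there is a quasiconvex $f\in C^{(r)}(\R^n)$ which has no local minimizers and whose critical values contain a nondegenerate interval.
\end{theorem}

\begin{proof}
As $N\to\infty$, the ratio $\log M/\log(1/\mu)$ tends to $(n+1)/(2r')$ in Example \ref{ex1}, and to $(n-1)/\gamma_k(r)$ in Example \ref{ex2}. So it can be made arbitrarily close to $D(n,r)$. Together with Theorem \ref{th1}, this gives the supremum. If $D(n,r)>1$, we can achieve $M\mu\ge1$, which gives the conclusion of (b). If $D(n,r)\le1$, Theorem \ref{th1} gives the conclusion of (a).

We check that $D(n,r)\le1$ is equivalent to $r\ge r_n$. The inequality $D(n,r)\le1$ means that $r\ge(n+1)/2$ and $\gamma_k(r)\ge n-1$ for every odd $k\ge3$. The latter holds automatically if $2k\ge n-1$, and hence for all $k$ when $n\le7$. If $2k\le n-2$, it is equivalent to
\[
r\ge n-1-\frac{n-2}{2k-1}.
\]
The right side increases with $k$. For $n\ge8$, its value $(4n-3)/5$ at $k=3$ already exceeds $(n+1)/2$. So the strongest condition is the one with $k=k_n$.
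\end{proof}

For $n\ge8$ we have $2k_n\le n-2\le2k_n+3$, which gives $n-3<r_n<n-2$. On the usual scale of smoothness, Theorem \ref{th2} therefore reads as follows.

\begin{corollary}
The least integer $l$ such that the critical values of every quasiconvex $C^l$ function on $\R^n$ form a null set is $\lceil(n+1)/2\rceil$ for $2\le n\le7$, and $n-2$ for $n\ge8$.
\end{corollary}

\section{Sufficient optimality conditions at almost every level}
\label{s5}

In this section, we draw the consequences for the problem (P). A feasible point $\bar x$ is a KKT point if there are multipliers $\mu_j\ge0$ with
\[
\nabla f(\bar x)+\sum_{j=1}^m\mu_j\nabla g_j(\bar x)=0,\qquad\mu_jg_j(\bar x)=0,\quad j=1,\dots,m .
\]

\begin{theorem}\label{th3}
Let $r\ge r_n$ and let $f\in C^{(r)}(X)$ be quasiconvex. There is a null set $\NN\subset\R$, depending only on $f$, with the following property. For any differentiable quasiconvex constraints, every KKT point $\bar x$ of {\rm (P)} with $f(\bar x)\notin\NN$ is a global minimizer. For $1<r<r_n$ this is false, even without constraints.
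\end{theorem}

\begin{proof}
Take $\NN=\CV(f)$ and argue as in \cite{AE}. Let $x$ be feasible. By Lemma \ref{basic}(a), $\scalpr{\nabla g_j(\bar x)}{x-\bar x}\le0$ whenever $\mu_j>0$. Hence $\scalpr{\nabla f(\bar x)}{x-\bar x}\ge0$. Since $\nabla f(\bar x)\ne0$, the same lemma gives $f(x)\ge f(\bar x)$. The last claim is Theorem \ref{th2}(b).
\end{proof}

Below the threshold, conditions of higher order can still detect that a point is not optimal. The next theorem gives the exact order. Its proof measures the sublevel sets by the volume of their unit neighborhoods. The mean width is used in a similar way in \cite[Proposition 3.3]{LMV}, where it controls the $n$-th power of the Hausdorff distance.

\begin{theorem}\label{th4}
Let $f:X\to\R$ be upper semicontinuous and quasiconvex. There is a null set $\NN\subset\R$ such that
\begin{equation}\label{descent}
\limsup_{s\to+0}\frac{f(p+s(q-p))-f(p)}{s^{(n+1)/2}}<0
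\end{equation}
for all $p,q\in X$ with $f(p)\notin\NN$ and $f(q)<f(p)$. No smaller exponent has this property.
\end{theorem}

\begin{proof}
Let $B$ be the open unit ball. For a positive integer $R$, let $K_t=\{x\in X\mid f(x)<t,\;|x|<R\}$, and let $V_R(t)$ be the volume of $K_t+B$. The functions $V_R$ are bounded and nondecreasing. So all of them have finite derivatives outside a null set $\NN$.

Let $f(q)<t=f(p)\notin\NN$ and $R>\max\{|p|,|q|\}$. By upper semicontinuity, there is $\eta>0$ such that $q+\eta B\subset K_{t-\delta}$ for all small $\delta>0$. Put $h=\min\{1,\dist(p,K_{t-\delta})\}$. The ball $p+B$ lies in $K_{t+\delta}+B$. Since $K_{t-\delta}$ is convex, a cap of this ball of height $h$ misses $K_{t-\delta}+B$. Therefore
\[
ch^{(n+1)/2}\le V_R(t+\delta)-V_R(t-\delta)\le C\delta .
\]
It follows that $\dist(p,K_{t-\delta})<C_0\delta^{2/(n+1)}$ for some $C_0$ and all small $\delta$.

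For small $s>0$ take $\delta=(\eta s/C_0)^{(n+1)/2}$, and choose $z\in K_{t-\delta}$ with $|p-z|<\eta s$. Then
\[
p+s(q-p)=(1-s)z+s\Bigl(q+\frac{1-s}{s}(p-z)\Bigr)\in K_{t-\delta},
\]
which proves (\ref{descent}).

Given an exponent $b<(n+1)/2$, choose $\max\{1,b\}<r<r'<(n+1)/2$ and a large $N$ in Example \ref{ex1}. Every value in some interval is then attained at a flat point which is not a minimizer. At such a point the quotient with denominator $s^b$ tends to zero.
\end{proof}

We recall the notion of Ginchev and Ivanov \cite{GI1} which is used in \cite{Iv}. Let $f$ be differentiable, and suppose that the limits
\[
f''(p,v)=\lim_{s\to+0}2s^{-2}\bigl[f(p+sv)-f(p)-s\scalpr{\nabla f(p)}{v}\bigr]
\]
exist in $[-\infty,+\infty]$. Then $f$ is second-order pseudoconvex at $p$ if, for every $q$ with $f(q)<f(p)$, either $\scalpr{\nabla f(p)}{q-p}<0$, or this product is zero and $f''(p,q-p)<0$.

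\begin{corollary}\label{cor2}
If $n\le3$, every differentiable and second-order directionally differentiable quasiconvex function is second-order pseudoconvex at all points of almost every level. If $n\ge4$, there is a quasiconvex $f\in C^2(\R^n)$ such that every level in some interval contains a point where $f$ is not second-order pseudoconvex.
\end{corollary}

\begin{proof}
For $n\le3$ we have $s^{(n+1)/2}\ge s^2$ on $(0,1]$, so the claim follows from Lemma \ref{basic}(a) and (\ref{descent}). For $n\ge4$ use Example \ref{ex1} with $2<r<r'<5/2$ and a large $N$. At its flat points both the gradient and the Hessian vanish, and none of these points is a minimizer.
\end{proof}

The proof of sufficiency in \cite[Theorem 1]{Iv} uses second-order pseudoconvexity only at the candidate point. For problems in at most three variables, that sufficient condition therefore remains valid when the objective functions are merely quasiconvex, provided that the value of each of them at the candidate point avoids its null set from Theorem \ref{th4}. In four or more variables this extension fails, as the function in Corollary \ref{cor2} shows.

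\end{document}
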